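# Failure of the Graded Backward Error of QZ for Matrix Polynomials, and the Cost of Rounding the Hessenberg–Triangular Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur and Van Barel compute the eigenvalues of an $s\times s$ matrix polynomial of degree $d$ by applying the QZ algorithm to one tropically scaled companion pencil. The justification of this method rests on the assumption that QZ has a graded backward error. We show that the assumption is false for matrix polynomials. Two $3\times3$ quadratics are constructed whose scaled pencils are exactly representable and on which the Moler–Stewart reduction gives identical floating point results. For at least one of them, QZ returns an eigenvalue with backward error above $1/250$, however small the unit roundoff $u$ for which the pair is built.

We then bound the damage done by merely rounding an exact Hessenberg–Triangular form of the pencil. Let the leading coefficient be nonsingular, and let $\kappa$ be the ratio of the extreme tropical roots. Relative changes of size $u$ in the entries cause a backward error $O(\min\{\kappa u,u^{1/s}\})$. This order is attained for every fixed $d\ge3$ and $s\ge2$, all large $\kappa$ and all small $u$. For monic quadratics with definite damping and $s\ge 3$, we give an explicit lower bound in the limit of heavy damping. The scalar case of the assumption is not refuted.

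**Keywords:** polynomial eigenvalue problems, tropical roots, QZ algorithm, graded backward error, Hessenberg–triangular form, lower bounds

**MSC:** 65F15, 65G50, 15A22, 15A80

## 1. Introduction

Let

$$P(z)=\sum_{i=0}^d P_iz^i,\qquad P_i\in\mathbb C^{s\times s},$$

with $P_0\ne0$ and $P_d$ nonsingular. We assess an approximate eigenvalue $z$ by its min-max normwise backward error

$$\eta_P(z)=\frac{\sigma_{\min}(P(z))}{m_P(|z|)},\qquad m_P(x)=\max_i\|P_i\|x^i. \tag{1.1}$$

Norms are spectral norms, and $\eta_P(\infty)$ is defined as the limit. Up to a factor $d+1$, (1.1) is the smallest relative change of the individual coefficients that makes $z$ an eigenvalue [8]. In particular $\eta_P\le d+1$.

A normwise stable solver applied to a linearization need not make $\eta_P$ small when the norms $\|P_i\|$ vary widely. One response is to solve several differently scaled pencils, as do Gaubert and Sharify [2], Zeng and Su [13] and Pérez [6]. Tisseur and Van Barel [10], building on [12], use a single pencil $A-zB$ in which $A$ is balanced and $B$ is graded. They assume that the backward error of QZ inherits the grading of $B$. Under this assumption they prove stability for scalar polynomials, and they report very good results for matrix polynomials. Whether the standard QZ algorithm has such a graded backward error is recorded as an open question in [6, Section 1].

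For matrix polynomials the answer is no. After describing the pencil in section 2, we give in section 3 a counterexample in floating point arithmetic. One entry of $B$ is erased while the first column of $A$ is being reduced. Changes to the shifts or to the deflation criterion, such as those in [7, 10], therefore cannot help.

It is natural to hope that a more careful reduction to Hessenberg–triangular form would restore stability. To test this, we let the reduction be exact and only round its result. Let $\kappa$ be the ratio of the largest to the smallest tropical root. In section 4 we show that rounding preserves $\det P$ accurately, and that for fixed $d$ and $s$

$$\eta_P=O\big(\min\{\kappa u,\;u^{1/s}\}\big). \tag{1.2}$$

For $s=1$ this is $O(u)$. In section 5 we express the effect of a single entry through two families of orthogonal polynomials. We use this in section 6 to obtain a lower bound for heavily damped quadratics, and to prove that (1.2) is sharp for $d\ge3$ and $s\ge2$. The term $\kappa u$ is what a normwise analysis gives without using the grading. So in the worst case the grading gains nothing until the error has reached $u^{1/s}$. Section 7 concludes.

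The closest analogue known to us is the observation of Demmel and Veselić [1] that tridiagonalization can destroy the relative accuracy of the eigenvalues of a graded positive definite matrix. The following example shows that the present difficulty occurs for a familiar problem. Its numbers are evaluations of a proved bound, not experimental results.

**Example 1.** Consider the damped mass-spring chain [9]

$$P(\lambda)=\lambda^2I+\tau\lambda C+C,\qquad C=\operatorname{tridiag}(-1,3,-1),\qquad s=300.$$

Its coefficients have condition numbers below $5$. For large $\tau$, an orthogonal similarity splits it into scalar quadratics with well separated roots.

Reduce the scaled pencil exactly to Hessenberg–triangular form $(H,T)$, with the usual starting vector $e_1$, and multiply the single entry $t_{2,300}$ by $1+2^{-53}$. By Theorem 3, for all sufficiently large $\tau$ the new pair has an eigenvalue with $\eta_P>9\times10^{-3}$. For $C=\operatorname{tridiag}(1,20,1)$ and $s=30$, the same change in $t_{2,30}$ gives $\eta_P>2\times10^{-2}$.

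## 2. The scaled companion pencil and graded backward errors

The tropical roots $0<\tau_1\le\dots\le\tau_d$ of $P$ are defined by

$$m_P(x)=\|P_0\|\prod_{j=1}^d\max\{1,x/\tau_j\}. \tag{2.1}$$

Put $n=ds$, $\kappa=\tau_d/\tau_1$ and $\widehat P_i=\tau_1\cdots\tau_iP_i/\|P_0\|$. Then $\|\widehat P_i\|\le1$, with equality for $i=0,d$.

The eigensolver of [10, Section 6.2] scales the companion pencil of $0\cdot z^{d+1}+P(z)$ and deflates the $s$ artificial infinite eigenvalues. Up to a unitary factor on the left, the pencil passed to QZ is $A-zB$ with

$$A=\begin{bmatrix}-W\widehat P_{d-1}&\cdots&-W\widehat P_1&-W\widehat P_0\\ I&&&0\\&\ddots&&\vdots\\&&I&0\end{bmatrix},\qquad B=\operatorname{diag}\Big(\frac{W\widehat P_d}{\tau_d},\frac I{\tau_{d-1}},\dots,\frac I{\tau_1}\Big). \tag{2.2}$$

Here $W(I+\widehat P_d\widehat P_d^*)W^*=I$. Indeed, the rows of $[-W,\;W\widehat P_d]$ are then orthonormal and annihilate the block column $[\widehat P_d;\,I]$ that is deflated. We have $\|W\|\le1$, $\|W^{-1}\|\le\sqrt2$ and $\|A\|\le\sqrt{d+1}$. For monic $P$ we take $W=I/\sqrt2$.

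With $\Lambda_j=z^j/(\tau_1\cdots\tau_j)$ and $\Lambda=[\Lambda_{d-1},\dots,\Lambda_0]^T$,

$$(A-zB)(\Lambda\otimes I)=-e_1\otimes WP(z)/\|P_0\|. \tag{2.3}$$

Let $D=\operatorname{diag}(\tau_dI,\dots,\tau_1I)$.

**Definition 1.** A list of $n$ approximate eigenvalues has *graded backward error at most $\nu$* if it is the spectrum of a pencil $A+\Delta A-z(B+\Delta B)$ with $\|\Delta A\|\le\nu$ and $\|\Delta B\,D\|\le\nu$.

**Assumption 1.** The eigenvalues that QZ computes from (2.2) have graded backward error $O(u)$, with a constant depending only on $d$ and $s$.

This follows from the block version of [10, Assumption 1]. That version concerns the Schur form of the undeflated pencil, but deflation preserves graded perturbations because $[\widehat P_d;\,I]$ is well conditioned.

The next lemma relates errors in the pencil to $\eta_P$. It uses the standard method of one-sided factorizations [4, 6]. Throughout, $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

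**Lemma 1.**

(a) If $\|x\|=1$ and $r=(A-zB)x$, then $\eta_P(z)\le C_d\|r\|/\mu$, where $\mu=\max\{1,|z|/\tau_d\}$.

(b) Every member $z$ of a list with graded backward error at most $\nu\le1/2$ satisfies $\eta_P(z)\le C_d\nu$.

*Proof.* (a) Write $x=[x_{d-1};\dots;x_0]$ and $r=[r_d;\dots;r_1]$, so that

$$r_j=x_j-(z/\tau_j)x_{j-1},\qquad 1\le j<d. \tag{2.4}$$

Let $m$ be the largest index $j<d$ with $\tau_j\le|z|$, or $0$ if there is none. Solve (2.4) upwards and downwards from $x_m$. All multipliers have modulus at most one. If $\mu>1$, then $m=d-1$ and they have modulus at most $1/\mu$. Hence

$$x_j=(\Lambda_j/\Lambda_m)x_m+f_j,\qquad |\Lambda_j/\Lambda_m|\le1,\quad \|f_j\|\le d\|r\|/\mu,\quad f_m=0 .$$

Insert this in the first block row and use (2.3). The term $(z/\tau_d)f_{d-1}$ vanishes when $|z|>\tau_d$, so

$$\|P(z)x_m\|\le C_d\|P_0\|\,|\Lambda_m|\,\|r\|.$$

Since $m_P(|z|)=\|P_0\||\Lambda_m|\mu$, we obtain $\eta_P(z)\|x_m\|\le C_d\|r\|/\mu$. Now multiply the inequality $1\le d\|x_m\|+d^2\|r\|/\mu$ by $\eta_P(z)$ and use $\eta_P(z)\le d+1$.

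(b) Let $z$ be finite, and let $x$ be a unit eigenvector of the perturbed pencil. By (2.4), $\|zD^{-1}x\|\le|z|/\tau_d+1+\|r\|$. Thus $\|r\|\le\nu(2+|z|/\tau_d+\|r\|)$, so $\|r\|\le6\nu\mu$ and (a) applies. If $z=\infty$, then $\sigma_{\min}(BD)\le\nu$, which gives $\eta_P(\infty)=\sigma_{\min}(\widehat P_d)\le\sqrt2\,\nu$. ∎

## 3. A counterexample in floating point arithmetic

In this section the arithmetic is binary, with rounding to nearest and unit roundoff $u\le2^{-24}$. Fused multiply-add operations are allowed. We assume that the few operations traced below neither overflow nor underflow, which is so in IEEE single and double precision.

When $B$ is upper triangular, QZ begins with the following reduction of Moler and Stewart [5], implemented in LAPACK as `xGGHRD`. For $j=1,\dots,n-2$ and $i=n,n-1,\dots,j+2$:

1. rotate rows $i-1,i$ to annihilate $a_{ij}$;
2. rotate columns $i,i-1$ to annihilate the entry $b_{i,i-1}$ just created.

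The rotation that annihilates $g$ against $f$ has cosine $f/\sqrt{f^2+g^2}$ and sine $g/\sqrt{f^2+g^2}$. It is the identity if $g=0$.

Let $\delta=u/64$ and $\varepsilon=\delta^2$. For $\beta\in\{1,3\}$ define

$$F=\frac14\begin{bmatrix}0&2&2\\1&1&-1\\4\delta&1&-1\end{bmatrix},\qquad R_\beta=\frac14\begin{bmatrix}4&0&0\\0&1&\beta\\0&0&1\end{bmatrix},\qquad W_\beta=\big(I-\tfrac12R_\beta R_\beta^T\big)^{1/2},$$

and

$$P^{(\beta)}(z)=W_\beta^{-1}\big(z^2R_\beta-(z+\varepsilon)F\big). \tag{3.1}$$

The condition numbers of the three coefficients are bounded independently of $u$.

We have $W_\beta=\operatorname{diag}(1/\sqrt2,W')$ with $\|W'^{-1}\|<\sqrt2$, and the trailing $2\times2$ block of $R_\beta$ has norm below $1$. The first row of $F$ has norm $1/\sqrt2$. It is orthogonal to the other two rows, which form a matrix of smaller norm. It follows that

$$\|P_2\|=\sqrt2,\qquad\|P_1\|=1,\qquad\|P_0\|=\varepsilon,$$

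so $\tau_2=1/\sqrt2$ and $\tau_1=\varepsilon$. The choice $W=W_\beta$ is admissible in (2.2), and it gives

$$A=\begin{bmatrix}F&F\\I&0\end{bmatrix},\qquad B_\beta=\begin{bmatrix}R_\beta&0\\0&\varepsilon^{-1}I\end{bmatrix}. \tag{3.2}$$

All entries in (3.2) are floating point numbers. We give these exact pencils to QZ, so no error is charged to the scaling or to the deflation.

**Theorem 1.** The Moler–Stewart reduction produces the same floating point pair from $(A,B_1)$ and from $(A,B_3)$. Any deterministic iteration applied to that pair therefore returns the same six eigenvalues for both problems.

Suppose that, for at least one $\beta$, they are the eigenvalues of a pair $(A+\Delta A,B_\beta+\Delta B)$ with $\|\Delta A\|\le10^{-2}\|A\|$ and $\|\Delta B\|\le10^{-2}\|B_\beta\|$. Then one of them, $\widehat z$, satisfies

$$\max\{\eta_{P^{(1)}}(\widehat z),\;\eta_{P^{(3)}}(\widehat z)\}>\frac1{250}.$$

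In particular, Assumption 1 is false for $d=2$ and $s=3$.

The hypothesis in the second paragraph is a very weak form of the normwise stability of QZ.

*Proof.* The first column of $A$ is $[0,\frac14,\delta,1,0,0]^T$, so the steps $i=6,5$ for $j=1$ do nothing.

For $i=4$, the computed cosine and sine are exactly $\delta$ and $1$. The submatrix of $B$ in rows and columns $3,4$ becomes

$$\begin{bmatrix}\delta/4&\delta^{-2}\\-1/4&\delta^{-1}\end{bmatrix}.$$

The column rotation then has computed cosine $1$ and sine $-\delta/4$. After it, rows $2,3$ and columns $2,3,4$ of the stored $B$ are

$$\begin{bmatrix}1/4&\beta/4&-\beta\delta/16\\0&\delta^{-1}/4&\delta^{-2}\end{bmatrix}. \tag{3.3}$$

The two entries of (3.3) containing $\beta$ are the only stored quantities that depend on $\beta$.

For $i=3$, the row rotation is computed from $f=1/4$ and $g=1$. Its cosine and sine lie in $[1/5,1]$ and do not depend on $\beta$. Apply it to the last two columns of (3.3). Each of the four results is a sum of two products. The product coming from the second row is a floating point number, since the entry there is a power of two. The product coming from the first row is smaller in modulus by a factor of at most $15\delta(1+u)<u/4$. The sum therefore rounds to the former product. From this point on no stored quantity depends on $\beta$, which proves the first assertion.

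Next we show that some computed eigenvalue has modulus at least $4\varepsilon$. Direct calculation gives $\|A\|\le\sqrt2$, $\|A^{-1}\|_F<7$ and $|\det A|>1/17$. Hence

$$|\det(A+\Delta A)|>0.9^6/17>0.03.$$

Three singular values of $\varepsilon(B_\beta+\Delta B)$ are at most $10^{-2}+\varepsilon$ and the others are at most $1.01$, so its determinant has modulus below $2\times10^{-6}$. Thus either an eigenvalue is infinite, or $\prod_i|\widehat z_i/\varepsilon|>15000>4^6$.

It remains to show that no $z$ with $|z|\ge4\varepsilon$ is good for both polynomials. Put $w=z^2/(z+\varepsilon)$ and $M=\max\{1,|w|\}$. Then $m_P(|z|)\le\sqrt2M|z+\varepsilon|$. Since $\|W_\beta\|\le1$, (3.1) yields

$$\eta_{P^{(\beta)}}(z)\ge\frac{\sigma_{\min}(F-wR_\beta)}{\sqrt2M}. \tag{3.4}$$

With $p_\beta(w)=2w^3+2\beta w^2-w-2$,

$$64\det(F-wR_\beta)=-2p_\beta(w)-8\delta\big(2+(\beta-1)w\big).$$

We have $\max_\beta|p_\beta(w)|\ge M^3/2$, because

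- $|p_1(w)|\ge3/4$ for $|w|\le1/2$;
- $p_3(w)-p_1(w)=4w^2$, which settles $1/2\le|w|\le2$;
- $|p_1(w)|\ge|w|^3/2$ for $|w|\ge2$.

So $|\det(F-wR_\beta)|\ge M^3/65$ for one $\beta$. The product of the two largest singular values of this matrix is at most $\frac12\|F-wR_\beta\|_F^2\le\frac52M^2$. By (3.4), $\eta_{P^{(\beta)}}(z)\ge1/230$. The case $z=\infty$ follows by continuity.

Finally, suppose that the output had graded backward error at most $\nu\le10^{-2}$ for both pencils. Then the normwise hypothesis would hold, and Lemma 1(b) would give $C_2\nu>1/250$. Thus $\nu$ is bounded below independently of $u$. ∎

## 4. What the Hessenberg–triangular form retains

Theorem 1 depends on the order of the rotations. From now on the method of reduction is irrelevant, and $u$ is any number in $(0,1)$.

**Definition 2.** A *Hessenberg–triangular (HT) form* of $P$ is a pair $(H,T)=(Q^*AZ,Q^*BZ)$, with $A,B$ as in (2.2), $Q,Z$ unitary, $H$ upper Hessenberg and $T$ upper triangular. Its *starting vector* is $Ze_1$. A *$u$-perturbation* of it is a pair $(\widetilde H,\widetilde T)$ with $|\widetilde H-H|\le u|H|$ and $|\widetilde T-T|\le u|T|$ entrywise.

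The Moler–Stewart reduction has starting vector $e_1$.

By (2.3), there is a constant $c_P$ such that

$$\det P(z)=c_P\det(zT-H),\qquad |c_P|=\|P_0\|^s/|\det W|\le2^{s/2}\|P_0\|^s. \tag{4.1}$$

The matrix $T$ need not be graded. Nevertheless, the terms of this determinant are never larger than the grading of $B$ allows.

**Lemma 2.** Expand $c_P\det(zT-H)$ into monomials in $z$ and the entries of $H$ and $T$. The sum of the moduli of these monomials is at most $\big(C_d\,m_P(|z|)\big)^s$.

*Proof.* The terms of a Hessenberg determinant correspond to partitions of $\{1,\dots,n\}$ into intervals. An interval $[k,l]$ contributes the $(k,l)$ entry and the subdiagonal entries $(k+1,k),\dots,(l,l-1)$. The subdiagonal entries come from $H$, and the $(k,l)$ entry comes from either $H$ or $zT$. So there are at most $3^n$ monomials.

In each monomial the factors from $T$ are $t_{k_1l_1},\dots,t_{k_jl_j}$ with

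$$k_1\le l_1<k_2\le l_2<\dots<k_j\le l_j.$$

The submatrix of $T$ with rows $k_1,\dots,k_j$ and columns $l_1,\dots,l_j$ is upper triangular. Hence the product of these factors is a minor of $T$. Its modulus is at most the product of the $j$ largest singular values of $B$.

By (2.2) and (2.1), each monomial of $\det(zT-H)$ is therefore bounded by

$$(d+1)^{n/2}\prod_{i=1}^n\max\{1,|z|\sigma_i(B)\}\le(d+1)^{n/2}\big(m_P(|z|)/\|P_0\|\big)^s.$$

Now use (4.1) and $n=ds$. ∎

A $u$-perturbation changes each monomial by a relative amount of at most $(1+u)^n-1\le2^nu$. Thus

$$\big|c_P\det(z\widetilde T-\widetilde H)-\det P(z)\big|\le u\,\big(C_d\,m_P(|z|)\big)^s. \tag{4.2}$$

**Theorem 2.** Every eigenvalue $z$ of a $u$-perturbation of any HT form of $P$ satisfies

$$\eta_P(z)\le C_d\min\{\sqrt s\,\kappa u,\;u^{1/s}\}.$$

*Proof.* The second bound follows from (4.2) and $\sigma_{\min}(P(z))^s\le|\det P(z)|$.

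For the first, we have $\|\widetilde H-H\|\le u\|A\|_F\le u\sqrt{n(d+1)}$ and $\|\widetilde T-T\|\le u\|B\|_F\le u\sqrt n/\tau_1$. So some unit vector $x$ satisfies

$$\|(A-zB)x\|\le u\sqrt n\,\big(\sqrt{d+1}+\kappa|z|/\tau_d\big),$$

and Lemma 1(a) applies. ∎

For $s=1$, Cauchy's estimate applied to (4.2) bounds the change in the $i$th coefficient by $C_du\inf_{x>0}m_P(x)/x^i$. This infimum is the weight used in the min-max elementwise backward error of [10]. Rounding an HT form of a scalar polynomial is therefore harmless in that measure, for fixed degree.

## 5. Connection between the entries of $T$ and orthogonal polynomials

For the lower bounds we need the exact effect of one entry. Let $P$ be monic, so that

$$\chi(z):=\det P(z)=\det(zT-H)/\det T.$$

Put $N=B^{-1}A$ and $q=Ze_1$. Suppose that $q,Nq,\dots,N^{l-1}q$ are linearly independent. For $j<l$, define two monic polynomials of degree $j$:

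- $\varphi_j$ minimizes $\|f(N)q\|$;
- $\alpha_j$ minimizes $\|Bf(N)q\|$.

The $\alpha_j$ are orthogonal for the inner product

$$\langle f,g\rangle=\big(Bg(N)q\big)^*Bf(N)q.$$

We use the standard characterization of Arnoldi polynomials [11, Lecture 34]. If the first $j$ Krylov vectors are independent, the monic minimizer of degree $j$ is the characteristic polynomial of the leading $j\times j$ submatrix of the Hessenberg matrix. Here the Hessenberg matrices are $T^{-1}H=Z^*NZ$ for $\varphi_j$ and $HT^{-1}=Q^*BNB^{-1}Q$ for $\alpha_j$.

Let $\psi_l$ be the monic characteristic polynomial of the trailing submatrix of $Z^*NZ$ with indices $l+1,\dots,n$.

**Lemma 3.** Let $k<l$, and let $\widetilde T$ be obtained by multiplying $t_{kl}$ by $1+\theta$. Then

$$\frac{\det(z\widetilde T-H)}{\det T}=\chi(z)+\theta\,\Gamma\,z\,\alpha_{k-1}(z)\,\psi_l(z),\qquad \Gamma=\frac{\langle\varphi_{l-1},\alpha_{k-1}\rangle}{\langle\alpha_{k-1},\alpha_{k-1}\rangle}. \tag{5.1}$$

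*Proof.* The $(k,l)$ cofactor of $zT-H$ is the product of the leading principal minor of order $k-1$, the entries $h_{k+1,k},\dots,h_{l,l-1}$, and the trailing principal minor of order $n-l$. This gives the first formula with

$$\Gamma=\frac{\pi_lt_{kl}}{\pi_kt_{kk}},\qquad \pi_j=\prod_{i<j}\frac{h_{i+1,i}}{t_{i+1,i+1}}. \tag{5.2}$$

The factors of $\pi_j$ are the subdiagonal entries of $Z^*NZ$. Hence $\varphi_{j-1}(N)q=\pi_jZe_j$, and

$$B\varphi_{j-1}(N)q=\pi_j\sum_{i\le j}t_{ij}Qe_i.$$

Taking $j=k$ and removing the components along $Qe_1,\dots,Qe_{k-1}$ gives $B\alpha_{k-1}(N)q=\pi_kt_{kk}Qe_k$. Taking $j=l$ then shows that (5.2) is the quotient in (5.1). ∎

In our examples $\varphi_{l-1}$ and $\psi_l$ are governed by the large eigenvalues alone. The next lemma makes this precise.

**Lemma 4.** Consider a family of problems of fixed dimensions with

$$N=\begin{bmatrix}N_0&N_1\\0&0\end{bmatrix}+O(\varepsilon),\qquad q=\begin{bmatrix}w\\0\end{bmatrix},$$

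where $N_0$ is $l\times l$, and $N_0,N_1$ are bounded but may vary. Let $\varphi^0$ minimize $\|f(N_0)w\|$ over monic $f$ of degree $l-1$, and suppose that the minimum $\rho$ is positive.

If $\varepsilon/\rho\to0$, then $q,\dots,N^{l-1}q$ are eventually independent, and coefficientwise

$$\varphi_{l-1}-\varphi^0\to0,\qquad\psi_l(z)\to z^{n-l}.$$

*Proof.* For $j<l$, let $\varphi_j^0$ and $\rho_j$ be the minimizer and the minimum in degree $j$ for $(N_0,w)$. The $\varphi^0_j$ are characteristic polynomials of compressions of $N_0$, so their coefficients are bounded. Also $\rho_{j+1}\le\|N_0\|\rho_j$, so $\rho=O(\rho_j)$ for every $j<l$. In particular $\varepsilon\to0$.

It follows that

$$\frac{\varphi_j^0(N)q}{\rho_j}=\begin{bmatrix}\varphi_j^0(N_0)w/\rho_j\\0\end{bmatrix}+O(\varepsilon/\rho),\qquad 0\le j<l.$$

The leading terms form an orthonormal basis of $\mathbb C^l\oplus0$. This proves independence. Orthogonalizing the last vector against the others gives

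$$\varphi_{l-1}=\varphi^0+\sum_{j<l-1}o(1)\,(\rho/\rho_j)\,\varphi_j^0=\varphi^0+o(1).$$

The last $n-l$ columns of $Z$ are orthogonal to all these vectors, so their first $l$ components tend to zero. The compression of $N$ to these columns therefore tends to zero. ∎

## 6. Lower bounds for the rounded form

### 6.1. Heavily damped quadratics

Let $G$ be Hermitian with $\|G\|=1$ and spectrum in $[g,1]$, where $g>0$. Let $K$ be any matrix with $\|K\|=1$. For $0<\varepsilon<1$, consider

$$P(z)=z^2I-zG+\varepsilon K. \tag{6.1}$$

The polynomial $\lambda^2I+\tau\lambda G+K$ takes this form, up to a constant factor, under $\lambda=-\tau z$ and $\varepsilon=\tau^{-2}$. This substitution preserves backward errors. It changes HT forms only by scalar factors.

**Theorem 3.** Let $s\ge3$ and $0<|\theta|\le1$. Let $v$ be a unit vector for which $v,Gv,\dots,G^{s-1}v$ are independent. For each $\varepsilon$, take any HT form of (6.1) with starting vector $[v;0]$ and multiply $t_{2s}$ by $1+\theta$. The largest backward error $\eta^{\max}$ among the eigenvalues of the resulting pair satisfies

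$$\liminf_{\varepsilon\to0}\eta^{\max}\ \ge\ \frac g4\left[\Big(\frac{g^2|\theta|}{6s}\Big)^{1/(s-1)}-\frac{1-g}{1+g}\right]. \tag{6.2}$$

*Proof.* Here $\tau_2=1$, $\tau_1=\varepsilon$, and

$$N=\begin{bmatrix}G&-K\\\varepsilon I&0\end{bmatrix},\qquad B=\operatorname{diag}(I/\sqrt2,\;I/\varepsilon).$$

Lemma 4 applies with $l=s$. Thus $\psi_s\to z^s$, and $\varphi_{s-1}$ tends to the monic Lanczos polynomial $\varphi$ of degree $s-1$ for $(G,v)$.

We have $BN^jq=[y_j/\sqrt2;\,y_{j-1}]$, where $y_{-1}=0$, $y_0=v$ and $y_{j+1}=Gy_j-\varepsilon Ky_{j-1}$. Hence, for any polynomial $f$,

$$Bf(N)q\to\begin{bmatrix}f(G)v/\sqrt2\\ G^{-1}\big(f(G)-f(0)I\big)v\end{bmatrix}. \tag{6.3}$$

In the limit, $\alpha_1(z)=z-a$ with $a=v^*Gv$, and

$$\langle\alpha_1,\alpha_1\rangle=1+\tfrac12\|(G-aI)v\|^2\le\tfrac98.$$

Since $s\ge3$, the vector $\varphi(G)v$ is orthogonal to $(G-aI)v$. So in the limit

$$\langle\varphi,\alpha_1\rangle=v^*G^{-1}\big(\varphi(G)-\varphi(0)I\big)v=-\varphi(0)\sum_{i=1}^{s-1}\frac{\omega_i}{\xi_i}.$$

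The last equality is Gauss quadrature for the functional $f\mapsto v^*f(G)v$, applied to a polynomial of degree $s-2$. The nodes $\xi_i\in[g,1]$ are the zeros of $\varphi$. The weights $\omega_i$ are positive and sum to one.

By interlacing and $\|G\|=1$, we have $|\varphi(0)|\ge\det G$. Thus $\Gamma$ tends to a limit $\Gamma_0$ with $|\Gamma_0|\ge\frac89\det G$. By Lemma 3, the perturbed characteristic polynomial tends to

$$z^s\big[\det(zI-G)+\theta\Gamma_0z(z-a)\big].$$

Let $\zeta_1,\dots,\zeta_s$ be the zeros of the bracket, none of which is zero, and let $\lambda_i$ be the eigenvalues of $G$. Dividing the bracket by its value at $0$ gives

$$\prod_{i=1}^s(1-z/\zeta_i)-\prod_{i=1}^s(1-z/\lambda_i)=\theta\,\Gamma_1z(z-a),\qquad|\Gamma_1|\ge\tfrac89. \tag{6.4}$$

Put

$$x=\frac{2g}{1+g},\qquad b=\frac{1-g}{1+g},\qquad R=\max\Big\{b,\ \max_i|1-x/\zeta_i|\Big\}.$$

Then $x\ge g$ and $|1-x/\lambda_i|\le b$. Apply the functional $f\mapsto xf'(x)-f(x)$ to (6.4). The right side gives $\theta\Gamma_1x^2$. If $R\le1$, each product on the left contributes at most $(2s+1)R^{s-1}$ in modulus. Therefore

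$$R\ge R_0:=\big(g^2|\theta|/(6s)\big)^{1/(s-1)},$$

and this is trivially true if $R>1$.

If $R_0\le b$ there is nothing to prove. Otherwise some zero $\zeta$ has $|1-x/\zeta|\ge R_0$. For every $i$,

$$|\zeta-\lambda_i|=\frac{|\zeta|\lambda_i}{x}\Big|\frac x\zeta-\frac x{\lambda_i}\Big|\ge\tfrac12|\zeta|(R_0-b).$$

Some eigenvalue of the perturbed pair tends to $\zeta$, and its backward error tends to

$$\frac{\min_i|\zeta-\lambda_i|}{\max\{1,|\zeta|\}}.$$

This is at least $g(R_0-b)/4$ if $|\zeta|\ge g/2$, and at least $g/2$ otherwise. ∎

Example 1 follows with $v=e_1$, which is cyclic for an unreduced tridiagonal matrix, and with $g=1/5$ and $g=9/11$ respectively.

For fixed $g$ and $|\theta|=u\le 1/2$, the bound (6.2) exceeds a positive constant once $s$ is a sufficiently large multiple of $\log(1/u)$. If $G$ has distinct eigenvalues, almost every $v$ is admissible. Replacing $P$ by $UPV$ with random unitary $U,V$ only changes $v$, so it does not remove the difficulty.

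The size of the sensitive entry has a simple meaning. By (5.2), the limit of $|t_{2s}|$ is at least $\frac89|\varphi(0)|/\|\varphi(G)v\|$. The quotient $\|\varphi(G)v\|/|\varphi(0)|$ is the residual norm after $s-1$ steps of conjugate gradients for $Gy=v$, started from zero. Fast convergence of that iteration therefore forces a large entry into one of the first $s$ columns of $T$, although the corresponding columns of $B$ have norm below one.

### 6.2. Sharpness for degree at least three

**Theorem 4.** Let $d\ge3$ and $s\ge2$. There are positive constants $c,u_0,\kappa_0$, depending only on $d$ and $s$, for which the following holds. For every $\kappa\ge\kappa_0$ there is a real monic $P$ of degree $d$ and size $s$, with $\tau_d/\tau_1=\kappa$, such that for every $u\le u_0$, every HT form of $P$ with starting vector $e_1$ has a $u$-perturbation with an eigenvalue $z$ satisfying

$$\eta_P(z)\ge c\min\{\kappa u,\;u^{1/s}\}. \tag{6.5}$$

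More precisely, take any two $u$-perturbations that agree except in the entry $t_{3,2s}$, where they differ by at least $\frac12u|t_{3,2s}|$. At least one of them has such an eigenvalue.

When $u$ is twice the unit roundoff, the last statement applies to two consecutive floating point numbers enclosing a real $t_{3,2s}$. At least one of the two choices leads to (6.5), however the other entries are rounded.

*Proof.* Constants in this proof depend only on $d$ and $s$. Let $S$ be the $s\times s$ lower shift matrix, and put

$$X=I+\delta S,\qquad Y=S-I,\qquad P(z)=(z^{d-2}-\varepsilon^{d-2})(zI-X)(zI-Y). \tag{6.6}$$

We first evaluate the terms of Lemma 3, with $k=3$ and $l=2s$, in the limit

$$\delta\to0^+,\qquad\varepsilon/\delta^{s-1}\to0^+. \tag{6.7}$$

*The tropical roots.* We have $\|P_{d-1}\|\to\|S\|=1$ and $\|P_{d-2}\|\to\|Y\|\ge\sqrt2$. The lower coefficients are $O(\varepsilon^{d-2})$, and $\|P_0\|\sim\varepsilon^{d-2}\|Y\|$. Hence, close enough to the limit, $\tau_d=\tau_{d-1}$, and

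$$\tau_d\to\tau:=\|Y\|^{1/2},\qquad\tau_j\sim\varepsilon\quad(j\le d-2).$$

So $N$ has the form required in Lemma 4, with

$$N_0=\begin{bmatrix}X+Y&-XY/\tau_d\\\tau_dI&0\end{bmatrix},\qquad w=\begin{bmatrix}e_1\\0\end{bmatrix}.$$

*The polynomials $\varphi_{2s-1}$ and $\psi_{2s}$.* The matrices $X$ and $Y$ commute, and $X-Y$ is invertible. The bounded invertible map

$$[a;\,b]\mapsto[a-Yb/\tau_d;\;a-Xb/\tau_d]$$

therefore takes $N_0$ to $X\oplus Y$ and $w$ to $[e_1;e_1]$. The entries of $f(X)e_1$ and $f(Y)e_1$ are

$$\delta^jf^{(j)}(1)/j!\quad\text{and}\quad f^{(j)}(-1)/j!,\qquad0\le j<s.$$

These $2s$ derivatives determine a polynomial of degree at most $2s-1$. For monic $f$ of that degree, the largest of them is thus bounded below. Hence $\rho\ge c\,\delta^{s-1}$, and Lemma 4 applies under (6.7). In particular $\psi_{2s}(1)\to1$.

At $\delta=0$, the Krylov space of $(N_0,w)$ corresponds to $\operatorname{span}\{e_1\}\oplus\mathbb C^s$. On it $N_0$ has characteristic polynomial $(z-1)(z+1)^s$, and on the quotient $N_0$ acts as the identity. By compactness of the unitary group, every limit point of the Arnoldi Hessenberg matrices of $(N_0,w)$ is a Hessenberg form of the limiting matrix with starting vector $w$. It is therefore block upper triangular, with a leading block of order $s+1$ and trailing block $I_{s-1}$. Taking its leading submatrix of order $2s-1$, we conclude that

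$$\varphi_{2s-1}\to\varphi,\qquad\varphi(z)=(z-1)^{s-1}(z+1)^s.$$

Since $s\ge2$, we have $\varphi(N_0)w=0$ in the limit.

*The polynomial $\alpha_2$.* The companion structure gives

$$N^jq=[y_j;\ \tau_{d-1}y_{j-1};\ \tau_{d-1}\tau_{d-2}y_{j-2};\ \dots],$$

where $y_j=0$ for $j<0$, $y_0=e_1$, and $y_j=-\sum_{i=1}^dP_{d-i}y_{j-i}$ for $j\ge1$. From here on let $y_j$ denote the limiting values. Then

$$BN^jq\to U_j=[\sqrt p\,y_j;\ y_{j-1};\ \tau y_{j-2};\ 0;\dots;0],\qquad p=\frac1{2\tau^2},$$

and

$$y_j-Sy_{j-1}+Yy_{j-2}=\begin{cases}e_1,&j=0,\\0,&j\ge1.\end{cases} \tag{6.8}$$

Omit the trailing zero blocks, and read $e_3=0$ if $s=2$. Then

$$U_0=[\sqrt p\,e_1;\,0;\,0],\qquad U_1=[\sqrt p\,e_2;\,e_1;\,0],\qquad U_2=[\sqrt p\,(e_1-e_2+e_3);\,e_2;\,\tau e_1].$$

These vectors are independent, and orthogonalization gives

$$\alpha_2(z)\to z^2+\frac p{1+p}\,z-1.$$

Thus $\alpha_2(1)$ has a nonzero limit, and the third block of $B\alpha_2(N)q$ tends to $\tau e_1$.

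*The coefficient $\Gamma$.* Write $\varphi(z)=\sum_jf_jz^j$. Since $\varphi(N_0)w=0$,

$$\sum_jf_jy_j=\sum_jf_jy_{j-1}=0.$$

Then (6.8) gives $\sum_jf_jy_{j-2}=\varphi(0)Y^{-1}e_1$. So only the third block of $\sum_jf_jU_j$ is nonzero, and

$$\langle\varphi_{2s-1},\alpha_2\rangle\to\tau^2\varphi(0)\,e_1^TY^{-1}e_1=\pm\tau^2.$$

Hence $\Gamma$ has a finite nonzero limit.

We have shown that there are constants $\delta_0,L,c_1>0$ such that

$$|\Gamma\,\alpha_2(1)\,\psi_{2s}(1)|\ge c_1\qquad\text{for }0<\delta\le\delta_0,\quad\varepsilon=\delta^{s-1}/L. \tag{6.9}$$

Along this family, $\kappa$ is continuous in $\delta$ and lies between constant multiples of $\delta^{1-s}$. Every sufficiently large value of $\kappa$ therefore occurs.

*From the determinant to an eigenvalue.* For the two perturbations in the statement, let $\chi_1$ and $\chi_2$ be the polynomials $\det(z\widetilde T-\widetilde H)/\det T$. Let $\theta_1,\theta_2$ be the relative changes in $t_{3,2s}$, which is nonzero by (5.2) and (6.9).

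On $|z|\le2$ the function $m_P(|z|)$ is bounded. By (4.2), $\chi_i-\chi=O(u)$ there. By Lemma 2, the terms of second and higher order in the relative changes sum to $O(u^2)$, uniformly in $\kappa$. Lemma 3 now gives

$$\chi_1(1)-\chi_2(1)=(\theta_1-\theta_2)\,\Gamma\,\alpha_2(1)\,\psi_{2s}(1)+O(u^2).$$

By (6.9), for small $u$ one of the two polynomials, say $\widetilde\chi$, satisfies $|\widetilde\chi(1)|\ge c_2u$.

From (6.6),

$$\chi(z)=(z-1)^s(z+1)^s(z^{d-2}-\varepsilon^{d-2})^s.$$

By Rouché's theorem, $\widetilde\chi$ has a zero $z$ with $|z-1|\le Cu^{1/s}$. The derivative of $\widetilde\chi-\chi$ is $O(u)$ near $1$, by Cauchy's estimate. So at this zero, for small $u$,

$$|\det P(z)|=|\widetilde\chi(z)-\chi(z)|\ge c_2u-O(u^{1+1/s})\ge\tfrac12c_2u.$$

On the other hand, the factor $zI-X$ in (6.6) gives $\|P(z)\|\le C(u^{1/s}+\delta)$. Therefore

$$\sigma_{\min}(P(z))\ge\frac{|\det P(z)|}{\|P(z)\|^{s-1}}\ge c_3\min\{u^{1/s},\;u\,\delta^{1-s}\}.$$

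Since $m_P(|z|)$ is bounded and $\delta^{1-s}$ is comparable to $\kappa$, this proves (6.5). ∎

Theorems 2 and 4 determine the precision in which an HT form must be stored. Fix $d\ge3$ and $s\ge2$, and let $\kappa$ and $b$ be large. To guarantee $\eta_P\le2^{-b}$ for every faithful rounding of the entries,

$$\min\{b+\log_2\kappa,\;sb\}+O(1)$$

significant bits are both necessary and sufficient.

## 7. Conclusions

The QZ algorithm with the Moler–Stewart reduction does not have a graded backward error on tropically scaled block companion pencils. It can return an eigenvalue with a backward error of order one for a $3\times3$ quadratic with well conditioned coefficients, even when the pencil is formed exactly.

An exact reduction does not remove the problem if its result is then stored in working precision. Rounding the Hessenberg–triangular form preserves $\det P$ to the accuracy (4.2), which suffices for scalar polynomials. For fixed $d\ge3$ and $s\ge2$, the worst backward error it causes has order $\min\{\kappa u,u^{1/s}\}$. For quadratics, the loss already occurs for the heavily damped mass-spring chain.

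These results have three limits. Theorems 3 and 4 concern roundings of the exact form and do not predict the errors of a particular run. Theorem 3 is a limit statement, and we have not determined the exact worst-case order for $d=2$. Nothing here contradicts the conditional theorem of [10] for scalar polynomials.
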